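\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
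\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\Lm}{\boldsymbol{\Lambda}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}

\begin{document}
\begin{frontmatter}

\title{Copula-based Wasserstein dependence when the dimension exceeds the sample size.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax rates for estimating the two Bures-Wasserstein dependence coefficients $\D_1$ and $\D_2$ between random vectors, under a Gaussian copula with unknown marginals, when the total dimension $q$ is at least a constant multiple of the sample size $n$. No sparsity is assumed. If the normalizations do not degenerate, the rates are $q/(n\ln n)$ for $\D_1$ and $\sqrt{q/n}/\ln n$ for $\D_2$. Both coefficients can therefore be estimated from $o(q)$ observations, but their sample complexities differ. If the largest eigenvalue of the correlation matrix is bounded, both rates become $\ln(q/n)/\ln n$, and one formula covers all intermediate cases. The rates are attained by a rank-based estimator that adds a large ridge, corrects the bias of the resulting determinants, and removes the ridge by deconvolution. The lower bounds apply to all estimators, and hold already for normal marginals.
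\end{abstract}

\begin{keyword}
Copula \sep Deconvolution \sep Minimax rate \sep Normal scores \sep Spectrum estimation \sep Wasserstein dependence
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:1}

Variables often come in groups, and one would like to express by a single number how strongly the groups depend on each other. Optimal transport provides such numbers, see \cite{Catalano} for a survey. Mordant and Segers \cite{Mordant} introduced two coefficients based on the $2$-Wasserstein distance, together with explicit versions $\D_1$ and $\D_2$ for covariance matrices. De Keyser and Gijbels \cite{DeKeyser} extended these to any number of random vectors with a Gaussian copula, identified the correlation matrix of maximal dependence, and proved asymptotic normality of a rank-based plug-in estimator. Maximal dependence among couplings that need not be Gaussian is studied in \cite{Ansari,Schrott}.

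The asymptotic normality in \cite{DeKeyser} holds for a fixed total dimension $q$. The simulations in that paper show a bias that grows with $q$. Its authors counter the bias with ridge and lasso-type penalties, and leave the theory of the coefficients for $q\to\infty$ open. Entrywise consistency of the estimated correlation matrix does not settle the matter, because the coefficients involve square roots of all eigenvalues, including the smallest. The basic question thus remains: how many observations are needed to estimate $\D_1$ and $\D_2$ in dimension $q$?

Several neighbouring problems have been studied. When $q/n$ converges to a finite limit, a bounded population spectrum can be estimated consistently \cite{ElKaroui,Ledoit}, and normal scores in this regime are treated in \cite{Karamikabir}. For the Bures-Wasserstein distance between two normal populations, an estimator for proportional $q<n$ is given in \cite{Tiomoko}, and the sample complexity is studied through high-order expansions in \cite{Chen}. Lower bounds for the quantum counterpart, which has a different observation model, appear in \cite{Lee}. Closest to our work is that of Kong and Valiant \cite{Kong}, who showed that a bounded spectrum can be estimated to any fixed accuracy from $q^{1-c}$ observations, with $c>0$ depending on the accuracy. For normal data with bounded eigenvalues, this already gives a consistent estimator of $\D_1$ when $q=n^{1+o(1)}$. It does not cover unknown marginals, unbounded eigenvalues, lower bounds, or the coefficient $\D_2$, which involves two non-commuting matrices.

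The aim of this article is to answer the question up to constant factors. Write $y=q/n$, and let $\kappa\le\infty$ bound the eigenvalues of the correlation matrix. We show that the minimax risk for $\D_r$, $r\in\{1,2\}$, has the order
\begin{equation}\label{eq:rate}
\rho_r=\min\left\{1,\ \frac{(\kappa\wedge y)^{1/r}\,\ln(e+y/\kappa)}{\ln n}\right\}.
\end{equation}
Without an eigenvalue bound, $\D_1$ can thus be estimated consistently exactly when $q=o(n\ln n)$, and $\D_2$ exactly when $q=o(n\ln^2 n)$. The two coefficients behave almost identically in the numerical work of \cite{DeKeyser}, and yet $\D_2$ is the easier one to estimate.

Logarithmic gains of this kind are familiar for non-smooth functionals of signals and of discrete distributions \cite{Lepski,CaiLow,Jiao,WuYang}, and our lower bound uses the moment-matching priors of that literature. Extrapolation in a level of added noise goes back to \cite{Cook}, deconvolution kernels to \cite{Stefanski}, and the view of the Stieltjes transform as a convolution to \cite{Hirschman}. Two further ingredients let us apply these ideas to $\D_2$ and to unbounded spectra. One is an estimator of determinants whose error is controlled by the effective dimension alone. The other is that the trace term of the Bures-Wasserstein distance is a complete Bernstein function of a ridge added to both matrices, whether or not they commute.

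The paper is organized as follows. Section~\ref{sec:2} recalls the coefficients and states the minimax rates. Section~\ref{sec:3} constructs the estimator, and Section~\ref{sec:4} the distributions behind the lower bound. Section~\ref{sec:5} contains a discussion. The proofs are given in the Appendix.

\section{Bures-Wasserstein dependence in high dimensions}\label{sec:2}

\subsection{The dependence coefficients}

Let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_k)$ consist of $k\ge2$ random vectors of dimensions $d_1,\dots,d_k$, with $q=d_1+\dots+d_k$. We assume that $\mathbf X$ has continuous marginals and a Gaussian copula with correlation matrix $\bR$, which may be singular. We observe $n$ independent copies of $\mathbf X$. Their componentwise ranks are those of a latent $n\times q$ matrix $\bZ$ with independent $\mathcal N_q(\mathbf 0,\bR)$ rows. The matrix $\widehat\bZ$ of normal scores has entries $\Phi^{-1}\{\text{rank}/(n+1)\}$.

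For positive semi-definite $\bA$ and $\bB$, the squared Bures-Wasserstein distance is
\[
d_W^2(\bA,\bB)=\tr\bA+\tr\bB-2F(\bA,\bB),\qquad F(\bA,\bB)=\tr\big\{(\bA^{1/2}\bB\bA^{1/2})^{1/2}\big\}.
\]
Let $\bR_0=\diag(\bR_{11},\dots,\bR_{kk})$ be the block diagonal part of $\bR$. Let $\lambda_{1,ii}\ge\lambda_{2,ii}\ge\cdots$ be the eigenvalues of $\bR_{ii}$, continued by zeroes. Put $T_1=\tr\bR^{1/2}$, $T_2=F(\bR_0,\bR)$, and
\begin{equation}\label{eq:D}
S_r=\tr\bR_0^{r/2},\qquad N_r=S_r-\sum_{j}\Big(\sum_{i=1}^k\lambda_{j,ii}^{\,r}\Big)^{1/2},\qquad \D_r(\bR)=\frac{S_r-T_r}{N_r}.
\end{equation}
By Propositions 2 and 3 of \cite{DeKeyser}, these are the coefficients of Definition 2 there, normalized by their maximum over all matrices with the same diagonal blocks. In particular, $0\le\D_r\le1$. The definitions and this bound apply to any covariance matrix with $N_r>0$, and $\D_r$ does not change when the matrix is multiplied by a positive constant.

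To estimate a ratio, we need to keep its denominator from degenerating.

\begin{definition}\label{def:class}
For $\kappa\in[1,\infty]$ and $\eta\in(0,1/2]$, let $\mathcal R_r(\kappa,\eta)$ be the set of correlation matrices $\bR$ with
\[
\lambda_{\max}(\bR)\le\kappa,\qquad N_r\ge\eta S_r,\qquad S_r\ge q^{1/2+\eta}.
\]
\end{definition}

The first condition is void for $\kappa=\infty$. The second says that no block dominates all others. If the blocks have a common spectrum, then $N_r=(1-k^{-1/2})S_r$. The third is void for $r=2$, because $S_2=q$. For $r=1$ it slightly strengthens the inequality $S_1\ge q^{1/2}$, which always holds. For $\kappa=\infty$, the correlations between the vectors are not restricted at all.

\subsection{Minimax rates}

Theorem~\ref{thm1} gives the upper bound, for any number and any sizes of the blocks. Its proof is in \ref{AppB}.

\begin{theorem}\label{thm1}
Let $r\in\{1,2\}$ and $q\ge n\ge2$. The rank-based estimator $\widehat\D_r$ of Section~\ref{sec:3.3} satisfies
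\[
\sup_{\bR\in\mathcal R_r(\kappa,\eta)}\E\big|\widehat\D_r-\D_r(\bR)\big|\le C\rho_r,
\]
with $\rho_r$ given in \eqref{eq:rate} and $C$ depending only on $\eta$.
\end{theorem}

Theorem~\ref{thm2}, proved in \ref{AppC}, shows that no estimator does better, even one that uses more than the ranks.

\begin{theorem}\label{thm2}
For every $\beta\in(0,1/2]$ there are $c,\eta_0,C_0>0$ with the following property. Let $r\in\{1,2\}$ and $\max_id_i\le(1-\beta)q$, and let $k\le1/\beta$ in case $r=1$. Let $n\ge2$, $q\ge C_0n$, $\kappa\ge C_0$ and $\eta\le\eta_0$. Then every estimator $\widetilde\D$ satisfies
\[
\sup\E\big|\widetilde\D-\D_r(\bR)\big|\ge c\rho_r,
\]
where the supremum runs over the centered normal distributions with correlation matrix $\bR\in\mathcal R_r(\kappa,\eta)$.
\end{theorem}

The thresholds for consistency can be read off from \eqref{eq:rate}.

\begin{corollary}
Fix $\beta$, $\eta$ and $\kappa$, and let $n\to\infty$ under the conditions of Theorem~\ref{thm2}. A uniformly consistent estimator of $\D_r$ on $\mathcal R_r(\kappa,\eta)$ exists
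\begin{itemize}
\item[(a)] for $\kappa=\infty$, if and only if $q=o(n\ln^rn)$;
\item[(b)] for $\kappa<\infty$, if and only if $\ln q/\ln n\to1$.
\end{itemize}
\end{corollary}

\begin{remark}\label{r1}
The slower rate for $\D_1$ is caused by strong dependence within the vectors, which makes $S_1$ small compared to $q$. Under the additional restriction $S_1\ge\eta q$, both theorems hold for $\D_1$ with $\rho_2$ in place of $\rho_1$, and without a bound on $k$. The proofs cover this case. The restriction is automatic if $\max_id_i\le\eta^{-2}$.
\end{remark}

Example~\ref{ex1} compares these results with plug-in estimation.

\begin{example}\label{ex1}
Let $d_1=\dots=d_k=1$ and $\bR=\bI_q$, so that $\D_r(\bR)=0$. The normal scores rank correlation matrix $\widehat\bR_n$ has trace $q$ and rank at most $n$. Hence $\tr\widehat\bR_n^{1/2}\le\sqrt{nq}$, and $\D_r(\widehat\bR_n)\ge1-y^{-1/2}$. For $y\to\infty$, the plug-in estimator reports maximal dependence between independent variables, also in the range where $\widehat\D_r$ is consistent.
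\end{example}

\section{Estimation by removing a ridge}\label{sec:3}

For $\omega>0$, the effective dimension of a covariance matrix $\Sg$ is $\df_{\Sg}(\omega)=\tr\{\Sg(\Sg+\omega\bI)^{-1}\}\le\tr(\Sg)/\omega$. We first estimate functionals of $\bR+\omega\bI$ for those $\omega$ at which the effective dimension is below $n/4$. Afterwards, we recover their values at $\omega=0$. The constants $c,C>0$ in Sections~\ref{sec:3.1} and \ref{sec:3.2} are absolute.

\subsection{Estimating determinants}\label{sec:3.1}

Let $\Gamma_j$ denote a gamma variable with shape $j$ and scale one. Let $\pi_m$ be the law of $m/\Gamma_{m+1}$, restricted to $(0,4]$ and not renormalized. Lemma~\ref{lem1} shows that averaging over a scale factor drawn from $\pi_m$ corrects the bias of a determinant. A correction of the mean through a random sample size is used in \cite{Derezinski}.

\begin{lemma}\label{lem1}
Let $\bS$ be the sample second moment matrix of $m$ independent $\mathcal N(\mathbf0,\Sg)$ vectors. Let $\bM$ be positive definite, and suppose that $f=\tr\{\Sg(\bM+\Sg)^{-1}\}\le m/4$. Then
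\[
Y=\int\frac{\det(\bM+w\bS)}{\det(\bM+\Sg)}\,\pi_m(dw)\qquad\text{satisfies}\qquad \E Y\le1,\quad \E\ln Y\ge-C\big(f/m+e^{-cm}\big).
\]
\end{lemma}

We use this in two ways. First, let $\Sg$ be one of $\bR,\bR_{11},\dots,\bR_{kk}$, and let $d$ be its dimension. With $\widehat\bS$ the corresponding submatrix of $\widehat\bZ^\T\widehat\bZ/n$, put
\[
L(\omega)=\ln\det(\bI+\Sg/\omega),\qquad \widehat L(\omega)=\ln\int\det(\bI+w\widehat\bS/\omega)\,\pi_n(dw).
\]

Second, we estimate $P(\omega)=F(\bR_0+\omega\bI,\bR+\omega\bI)-q\omega$, for which $P(0)=T_2$. Since $\int_0^\infty\ln(1+\sigma^2/s^2)ds=\pi\sigma$ for $\sigma\ge0$,
\begin{equation}\label{eq:PH}
P(\omega)=\frac1\pi\int_0^\infty H(s,\omega)\,ds-q\omega,\qquad H(s,\omega)=\ln\det\big\{\bI+s^{-2}(\bR+\omega\bI)(\bR_0+\omega\bI)\big\}.
\end{equation}
Assume $1\le y\le n^{1/100}$ and $n\ge16$. Put $d_0=q$ and $J=\{0\}\cup\{i\ge1:d_i>n^{3/4}\}$. Fix disjoint batches of $n_i=\lceil d_i/(4y)\rceil$ rows for $i\in J$. This is possible because $\sum_{i\in J}n_i\le n/2+1+yn^{1/4}\le n$. Let $\widehat\bS^{(0)}$ be the second moment matrix of all columns of $\widehat\bZ$ on batch $0$, and let $\widehat\bS^{(i)}$ be that of the columns of block $i$ on batch $i$. For a block $i\notin J$, use all $n$ rows and set $w_i=1$. With $Q=q(1+\omega)$, define
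\[
\widehat\bA_w=w_0\widehat\bS^{(0)}+\omega\bI,\qquad \widehat\bB_w=\diag\big(w_1\widehat\bS^{(1)},\dots,w_k\widehat\bS^{(k)}\big)+\omega\bI,
\]
\[
\widehat H(s,\omega)=\ln\int\det\big(\bI+s^{-2}\widehat\bA_w\widehat\bB_w\big)\prod_{i\in J}\pi_{n_i}(dw_i),\qquad \widehat P(\omega)=\frac1\pi\int_{Q/n^4}^{Qn}\widehat H(s,\omega)\,ds-q\omega.
\]
Proposition~\ref{prop1} shows that both estimators have polynomially small errors, whatever the size of the eigenvalues.

\begin{proposition}\label{prop1}
\begin{itemize}
\item[(a)] If $\df_{\Sg}(\omega)\le n/4$, then $\E|\widehat L(\omega)-L(\omega)|\le C(1+d\omega^{-r/2})\sqrt{\ln(n)/n}$ for $r=1,2$.
\item[(b)] If $1\le y\le n^{1/100}$, $n\ge16$ and $\omega\ge16y$, then $\E|\widehat P(\omega)-P(\omega)|\le Cq\omega\,n^{-1/8}\ln n$.
\end{itemize}
\end{proposition}

\subsection{Deconvolution in the ridge parameter}\label{sec:3.2}

The function $L$ is a sum of scalar functions of the eigenvalues. Proposition~\ref{prop2} gives a similar representation for $P$, although $\bR$ and $\bR_0$ need not commute.

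\begin{proposition}\label{prop2}
Let $\bA,\bB$ be positive semi-definite $q\times q$ matrices with eigenvalues at most $\kappa$. There is a finite positive measure $\mu$ on $(0,\kappa]$ such that, for all $\omega>0$,
\[
F(\bA+\omega\bI,\bB+\omega\bI)-q\omega-F(\bA,\bB)=\int\frac{\omega}{\omega+t}\,\mu(dt)\le\sqrt\omega\,\big(\tr\bA^{1/2}+\tr\bB^{1/2}\big).
\]
\end{proposition}

Suppose that only ridges $\omega\ge\omega_0$ are available. Substitute $\omega=\omega_0\cosh^2u$ and $t=\omega_0\sinh^2x$, and write $x(t)\ge0$ for the inverse of the second relation. Then
\begin{equation}\label{eq:cosh}
\omega+t=\omega_0\cosh(u+x)\cosh(u-x),
\end{equation}
which turns both representations into convolutions with $\tanh$ on the whole real line.

To invert these, choose $b\in(0,1]$ and an odd integer $\ell\ge1$, and put $h=b/\ell$. Let $\mathcal I=[-b,b]$ if $b<1$, and $\mathcal I=\mathbb R$ if $b=1$. With $\mathsf T_\ell$ the Chebyshev polynomial of degree $\ell$, define
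\[
K(z)=c_K\left\{\frac{\mathsf T_\ell(b^{-1}\sin z)}{z}\right\}^4e^{-z^2},\qquad V(u)=\frac1\pi\,\mathrm{Im}\,K\Big(u+\frac{\mathrm i\pi}2\Big),
\]
where $c_K$ is such that $\int_{\mathcal I}K=1$. The function $K$ is even and entire.

\begin{lemma}\label{lem2}
It holds that
\begin{itemize}
\item[(a)] $\int V(x-u)\tanh(u)\,du=K(x)$ for all real $x$;
\item[(b)] $0\le K(x)\le K(0)\min\{1,(h/x)^4\}e^{-x^2}$ on $\mathcal I$, and $c/h\le K(0)\le C/h$;
\item[(c)] $\Omega=\int|V(u)|e^{2|u|}du\le C(7/b)^{4\ell}$.
\end{itemize}
\end{lemma}

Let $\nu(t)$ be the number of eigenvalues of $\Sg$ that exceed $t$. Our approximations of $\nu(t)$ and $T_2$ are
\begin{equation}\label{eq:deconv}
\widetilde\nu(t)=-\int V\{x(t)-u\}\,L(\omega_0\cosh^2u)\,du,\qquad \widetilde T_2=\frac1{K(0)}\int V(-u)\tanh(u)\,P(\omega_0\cosh^2u)\,du.
\end{equation}
We measure errors in $\nu$ by the norms $\|g\|_{(r)}=\int_0^{d\wedge\kappa}|g(t)|\,d(t^{r/2})$.

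\begin{proposition}\label{prop3}
Suppose that $\lambda_{\max}(\bR)\le\kappa$, and that $b=1$ or $4\kappa\le b^2\omega_0$. Then
\[
\|\widetilde\nu-\nu\|_{(1)}\le Ch\big(\tr\Sg^{1/2}+d\sqrt{\omega_0}\big),\qquad \|\widetilde\nu-\nu\|_{(2)}\le Cd\big(h+h\sqrt{\omega_0}+h^2\omega_0\big),\qquad |\widetilde T_2-T_2|\le Cqh\sqrt{\omega_0}.
\]
\end{proposition}

\subsection{The estimator}\label{sec:3.3}

Put $b=\min\{1,\sqrt{\kappa/(4y)}\}$, and let $\ell$ be the largest odd positive integer with $(7/b)^{4\ell}\le n^{\eta/100}$. If there is no such integer, or if $y>n^{\eta/100}$, set $\widehat\D_r=0$. Otherwise proceed as follows.
\begin{itemize}
\item[--] Take $\omega_0=16y$, except when $r=1$ and $\kappa>4y$. In that case, let $\omega_0$ be the smallest number $2^j$, $j\in\mathbb Z$, with
\begin{equation}\label{eq:omega}
\sqrt{\omega_0}\ge\frac{24}n\Big(q^{1/2+\eta}+\sum_{i=1}^k\tr\widehat\bS_{ii}^{1/2}\Big),
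\end{equation}
where the $\widehat\bS_{ii}$ are the diagonal blocks of $\widehat\bZ^\T\widehat\bZ/n$.
\item[--] Obtain $\widehat\nu$ for each $\Sg$, and $\widehat T_2$ if $r=2$, by inserting $\widehat L$ and $\widehat P$ in \eqref{eq:deconv}.
\item[--] For each $\Sg$, choose measurably $\widehat\lambda_1\ge\dots\ge\widehat\lambda_d$ in $[0,d\wedge\kappa]$ such that $t\mapsto\#\{j:\widehat\lambda_j>t\}$ is closest to $\widehat\nu$ in $\|\cdot\|_{(r)}$. Compute $\widehat S_r$ and $\widehat N_r$, and $\widehat T_1$ if $r=1$, from these estimated eigenvalues.
\item[--] Let $\widehat\D_r$ be the point of $[0,1]$ closest to $(\widehat S_r-\widehat T_r)/\widehat N_r$, and $\widehat\D_r=0$ if $\widehat N_r=0$.
\end{itemize}

\begin{remark}
The two rates have a simple explanation when $\kappa=\infty$. The deconvolution resolves square roots of eigenvalues down to $\sqrt{\omega_0}/\ln n$, so the absolute error has order $q\sqrt{\omega_0}/\ln n$. For $\D_2$, this error is divided by $q$, and $\omega_0$ has order $y$. For $\D_1$, it is divided by $S_1$, and $\sqrt{\omega_0}$ can have order $S_1/n$.
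\end{remark}

\section{Indistinguishable Gaussian copulas}\label{sec:4}

For the lower bound, we hide many small eigenvalues behind a group of large ones. Proposition~\ref{prop4} shows that the sample then reveals only the first few moments of the small eigenvalues. The second moment calculation for a single spike, on which it rests, is standard, see, e.g., \cite{CaiMaWu}.

\begin{proposition}\label{prop4}
Let $p>m\ge9n$ and $\ell\le n$. Let $\mu_+$ and $\mu_-$ be probability measures on $[0,1]$ with the same moments up to order $\ell$. Draw $t_1,\dots,t_{p-m}$ independently from $\mu_\pm$, and independently draw $\bO$ from the Haar measure on $SO(p)$. Let $\PP_\pm$ be the unconditional law of a sample of size $n$ from
\[
\mathcal N_p\big(\mathbf0,\ \bO\diag(1,\dots,1,t_1,\dots,t_{p-m})\bO^\T\big).
\]
Then the total variation distance between $\PP_+$ and $\PP_-$ is at most $p(n/m)^{\ell/4}$.
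\end{proposition}

Lemma~\ref{lem3} supplies two such measures under which the means of $\sqrt t$ differ by a large factor.

\begin{lemma}\label{lem3}
For $\ell\ge2$ and $0<\theta\le1/10$, there are probability measures $\mu_\pm$ on $[0,1]$ with the same moments up to order $\ell$, such that $\mu_+(\{\theta^2/\ell^2\})\ge1/2$ and
\[
\int\sqrt t\,d\mu_-\le\frac{104\,\theta^2}{\ell},\qquad \int t^j\,d\mu_\pm\le\frac{104\,\theta^2}{\ell^{2j}}\quad\text{for }j=1,2.
\]
\end{lemma}

In the proof of Theorem~\ref{thm2}, we place these eigenvalues in a subspace that makes an angle bounded away from zero with every block. The small eigenvalues then enter $T_r$ through their square roots, while their effect on $S_r$ and $N_r$ is only linear. The two priors therefore give different values of $\D_r$.

\section{Discussion}\label{sec:5}

We found how accurately Bures-Wasserstein dependence can be estimated when there are many more variables than observations. Consistent estimation is possible without sparsity, and the unknown marginals do not affect the rate. On the other hand, no method is uniformly consistent for $q\ge n^{1+\epsilon}$ under the conditions of Theorem~\ref{thm2}, even with bounded eigenvalues. In that range, further assumptions are unavoidable, such as the block sparsity considered in \cite{DeKeyser}.

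The results have some limits. The lower bound requires $q/n$ and $\kappa$ to exceed a constant. For $\D_1$ with a growing number of growing blocks, we only know that the rate lies between $\rho_2$ and $\rho_1$. The estimator uses $\kappa$ and $\eta$. Its constants were chosen to keep the proofs short and are far too conservative for practice, and we have not studied its finite-sample performance.

\appendix

\section{Auxiliary results}\label{AppA}

We write $\|\cdot\|_*$, $\|\cdot\|_\F$ and $\|\cdot\|$ for the nuclear, Frobenius and operator norm. Let $\sigma_j(\bA,\bB)$ be the square roots of the ordered eigenvalues of $\bA\bB$. If $\bA=\bU_A\bU_A^\T$ and $\bB=\bU_B\bU_B^\T$, these are the singular values of $\bU_A^\T\bU_B$, up to zeroes. Thus $F(\bA,\bB)=\|\bU_A^\T\bU_B\|_*$. Moreover, $d_W(\bA,\bB)$ is the minimum of $\|\bU_A-\bU_B\|_\F$ over factors of equal size \cite{Bhatia}. It follows that $d_W$ does not increase if we add $\omega\bI$ to both matrices or pass to their block diagonal parts, and that $d_W^2$ is subadditive over direct sums. Mirsky's inequality for singular values gives
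\begin{equation}\label{eq:lip}
\sum_j|\sigma_j(\bA,\bB)-\sigma_j(\bA',\bB)|\le d_W(\bA,\bA')\sqrt{\tr\bB},\qquad \sum_j\big|\lambda_j^{1/2}(\bA)-\lambda_j^{1/2}(\bA')\big|^2\le d_W^2(\bA,\bA').
\end{equation}

With $\bv_j=(\lambda_{j,ii}^{r/2})_{i=1}^k$, we have
\begin{equation}\label{eq:N}
N_r=\sum_j\big(\|\bv_j\|_1-\|\bv_j\|_2\big)\ge\frac12\sum_j\big(\|\bv_j\|_1-\|\bv_j\|_\infty\big),
\end{equation}
because $\|\bv\|_2^2\le\|\bv\|_1\|\bv\|_\infty$. The first expression is non-decreasing and $1$-Lipschitz in each entry of each $\bv_j$. By \eqref{eq:lip} and the Cauchy-Schwarz inequality, $S_r$, $T_r$ and $N_r$ are therefore $O(\sqrt q)$-Lipschitz for $d_W$ on matrices of trace $O(q)$.

Next, each entry of $\widehat\bZ-\bZ$ satisfies
\begin{equation}\label{eq:scores}
\E(\widehat Z-Z)^2\le C\ln(n)/n.
\end{equation}
Indeed, $\Phi^{-1}(v)$ is a Lipschitz function of $\ln\{v/(1-v)\}$. At the $j$-th uniform order statistic, the latter is distributed as $\ln\Gamma_j-\ln\Gamma_{n+1-j}'$, with independent gamma variables. At $j/(n+1)$ it equals $\ln j-\ln(n+1-j)$. Since $\E\ln^2(\Gamma_j/j)\le C/j$, the expected squared errors in a column sum to at most $C\ln n$. Exchangeability of the rows gives \eqref{eq:scores}.

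Finally, $e^u-1-u\ge c\min(|u|,u^2)$ shows that, for a random variable $U$,
\begin{equation}\label{eq:U}
\E e^U\le1\ \text{ and }\ \E U\ge-\epsilon\quad\Longrightarrow\quad\E|U|\le C(\epsilon+\sqrt\epsilon).
\end{equation}

\section{Proofs of the results of Section \ref{sec:3} and of Theorem \ref{thm1}}\label{AppB}

\subsection{Proof of Lemma \ref{lem1}}

After a linear change of variables, $\bM=\bI$ and $\Sg=\diag(t_j)$. Then $\bS=\Sg^{1/2}\bW\Sg^{1/2}$, where $m\bW$ is a standard Wishart matrix with $m$ degrees of freedom. Let $T$ be a random index set that contains each $j$ independently with probability $t_j/(1+t_j)$, so that $\E_T|T|=f$. Expansion in principal minors gives
\[
\det(\bI+w\bS)/\det(\bI+\Sg)=\E_T\big(w^{|T|}\det\bW_T\big).
\]
If $|T|=j>m$, then $\det\bW_T=0$. If $j\le m$, then $m^j\det\bW_T$ is a product of independent $\chi^2_m,\dots,\chi^2_{m-j+1}$ variables, so $\E\det\bW_T=m!/\{m^j(m-j)!\}$. Direct integration gives, for $j\le m$,
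\[
\int w^j\pi_m(dw)=\frac{m^j(m-j)!}{m!}\,\alpha_j,\qquad \alpha_j=\PP(\Gamma_{m+1-j}\ge m/4).
\]
Hence
\[
Y=\E_T\Big[\mathbf 1\{|T|\le m\}\,\alpha_{|T|}\,\frac{\det\bW_T}{\E\det\bW_T}\Big],
\]
and $\E Y\le1$.

For the lower bound, keep only the sets with $|T|\le m/2$. By the inequalities of Markov and Chernoff, the logarithm of their probability is at least $-Ce^{-cm}$. The same bound holds for $\ln\alpha_j$ when $j\le m/2$. Since $\E\ln(\chi_i^2/i)\ge-2/i$, each such set satisfies $\E\ln(\det\bW_T/\E\det\bW_T)\ge-4|T|/m$. Now apply Jensen's inequality to the conditional law of $T$ given $|T|\le m/2$, under which the mean of $|T|$ is at most $f$. \hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop1}}

For (a), let $\bS$ and $\overline L$ be defined like $\widehat\bS$ and $\widehat L$, with $\bZ$ in place of $\widehat\bZ$. Lemma~\ref{lem1} with $\bM=\omega\bI$ and \eqref{eq:U} give
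\[
\E|\overline L(\omega)-L(\omega)|\le C\sqrt{(1+d/\omega)/n}\le C(1+d\omega^{-r/2})/\sqrt n.
\]
For $w\le4$, the function $\ln(1+wt/\omega)$ is $4\omega^{-r/2}$-Lipschitz in $t^{r/2}$. Hence $|\widehat L-\overline L|\le4\omega^{-r/2}\sum_j|\lambda_j^{r/2}(\widehat\bS)-\lambda_j^{r/2}(\bS)|$. By \eqref{eq:scores}, $\E d_W^2(\widehat\bS,\bS)\le Cd\ln(n)/n$, and both traces have mean at most $Cd$. By \eqref{eq:lip} and the Cauchy-Schwarz inequality, the sum has mean at most $Cd\sqrt{\ln(n)/n}$. This proves (a).

For (b), we claim that
\begin{equation}\label{eq:H}
\E|\widehat H(s,\omega)-H(s,\omega)|\le Cn^{-1/8}Q/s\qquad\text{for }0<s\le Qn.
\end{equation}
Define $\bS^{(i)}$, $\bA_w$, $\bB_w$ and $\overline H$ with $\bZ$ in place of $\widehat\bZ$ for $i\in J$, and with $\bR_{ii}$ itself in place of $\widehat\bS^{(i)}$ for $i\notin J$. For $i\notin J$, the second moment matrix of the latent block has the form $\bR_{ii}^{1/2}\bW\bR_{ii}^{1/2}$, with $n\bW$ standard Wishart. Its squared distance $d_W^2$ to $\bR_{ii}$ has mean at most
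\[
\E\|\bR_{ii}^{1/2}(\bW^{1/2}-\bI)\|_\F^2\le\E\tr\{\bR_{ii}(\bW-\bI)^2\}=d_i(d_i+1)/n\le2d_in^{-1/4}.
\]
Together with \eqref{eq:scores}, this gives $\E\sup_w\{d_W^2(\widehat\bA_w,\bA_w)+d_W^2(\widehat\bB_w,\bB_w)\}\le Cqn^{-1/4}$, where all $w_i\le4$. The suprema of the four traces have mean at most $CQ$. The function $\sigma\mapsto\ln(1+\sigma^2/s^2)$ is $1/s$-Lipschitz, so \eqref{eq:lip} yields $\E|\widehat H-\overline H|\le Cn^{-1/8}Q/s$.

We pass from $H$ to $\overline H$ in $|J|$ steps. For each $i\in J\setminus\{0\}$ in turn, replace $\bR_{ii}$ by $w_i\bS^{(i)}$ and integrate over $w_i$ inside the logarithm. Finally do the same for $\bR$ and $w_0\bS^{(0)}$. Let $U_i$ be the increment in step $i$, and let $\Sg$ be the matrix being replaced, padded with zeroes. Condition on the earlier batches and fix the earlier weights. We use
\[
\det(\bI+s^{-2}\bA\bB)=\det(s^{-2}\bA)\det(s^2\bA^{-1}+\bB),
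\]
where $\bA$ stands for the factor that is not changed in this step. Up to a factor not involving $\Sg$, the integrand thus equals $\det(\bM+\Sg)$, with $\bM\ge s^2\bA^{-1}+\omega\bI$. The quantity $f$ of Lemma~\ref{lem1} satisfies
\[
f\le\tr(\bM^{-1}\Sg)\le d_i\min\{1/\omega,\ \tr(\bA)/s^2\}\le n_i\min\{1/4,\ 4y\tr(\bA)/s^2\}.
\]
Now $e^{U_i}$ is an average of the ratios $Y$ of Lemma~\ref{lem1} over the earlier weights, with respect to a probability measure that depends only on the earlier batches. So its conditional mean is at most one, and Jensen's inequality bounds the conditional mean of $U_i$ from below. In every step, $\E\sup_w\tr\bA\le4Q$. Hence $U=\overline H-H=\sum_iU_i$ satisfies the conditions of \eqref{eq:U} with
\[
\epsilon=C|J|\big\{\min(1,yQ/s^2)+e^{-c\sqrt n}\big\}.
\]
Since $|J|\le2yn^{1/4}$ and $yQ\le Q^2/n$, we get $\E|\overline H-H|\le Cyn^{-1/4}Q/s+Cn^{-2}$. This proves \eqref{eq:H}.

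Integrating \eqref{eq:H} over $[Q/n^4,Qn]$ gives $CQn^{-1/8}\ln n$. The numbers $\sigma_j=\sigma_j(\bR+\omega\bI,\bR_0+\omega\bI)$ sum to at most $Q$, and $\ln(1+v^2)\le\min(v^2,2\sqrt v)$. Thus $H(s,\omega)\le\min\{Q^2/s^2,2\sqrt{qQ/s}\}$, and the omitted parts of the integral in \eqref{eq:PH} contribute at most $CQ/n$. As $Q\le2q\omega$, this proves (b). \hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop2}}

We use the following characterization of complete Bernstein functions (Theorem 6.2 in \cite{Schilling}). Let $g:(0,\infty)\to[0,\infty)$ have a finite limit at zero, and an analytic continuation to the upper half-plane with non-negative imaginary part. Then $g(\omega)=g(0+)+a\omega+\int\omega/(\omega+t)\,\mu(dt)$, where $a\ge0$ and $\mu$ is a positive measure on $(0,\infty)$ with $\int(1+t)^{-1}\mu(dt)<\infty$.

Let $g(\omega)=F(\bA+\omega\bI,\bB+\omega\bI)$. For $\mathrm{Im}\,\omega>0$, let $\zeta$ be an eigenvalue of $(\bA+\omega\bI)(\bB+\omega\bI)$ with eigenvector $\bv$. Then
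\[
\zeta=\frac{\bv^*(\bB+\omega\bI)\bv}{\bv^*(\bA+\omega\bI)^{-1}\bv}.
\]
The numerator has its argument in $(0,\arg\omega]$, and the denominator in $[-\arg\omega,0)$. So $\zeta$ has an argument in $(0,2\arg\omega]\subset(0,2\pi)$. Take the branch of the square root that maps $\mathbb C\setminus[0,\infty)$ onto the upper half-plane. The trace of this square root of $(\bA+\omega\bI)(\bB+\omega\bI)$ is analytic in $\omega$ and has positive imaginary part. For $\arg\omega<\pi/2$ it agrees with the trace of the principal square root, so it continues $g$.

The representation follows, with $a=\lim_{\omega\to\infty}g(\omega)/\omega=q$. If $t$ exceeds all eigenvalues of $\bA$ and $\bB$, then $(\bA-t\bI)(\bB-t\bI)$ has positive eigenvalues. So $\mathrm{Im}\,g(-t+\mathrm i\epsilon)\to0$ as $\epsilon\downarrow0$, locally uniformly in such $t$. By Stieltjes inversion, $\mu$ has no mass there. In particular, $\mu$ is finite.

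For the inequality, use the factors $\bU_A=(\bA^{1/2},\sqrt\omega\,\bI)$ and $\bU_B=(\bB^{1/2},\sqrt\omega\,\bI)$. The four blocks of $\bU_A^\T\bU_B$ have nuclear norms $F(\bA,\bB)$, $\sqrt\omega\tr\bA^{1/2}$, $\sqrt\omega\tr\bB^{1/2}$ and $q\omega$, and the triangle inequality applies. \hfill\qedsymbol

\subsection{Proof of Lemma \ref{lem2}}

Integrate $K(z)\coth(z-x)$ counterclockwise around the strip $|\mathrm{Im}\,z|\le\pi/2$, in which $K$ has Gaussian decay. The only pole is $z=x$, with residue $K(x)$. Since $\coth(u-x\pm\mathrm i\pi/2)=\tanh(u-x)$, we obtain $K(x)=\int V(u)\tanh(x-u)\,du$, which is (a).

For odd $\ell$ and $|v|\le1$, we have $|\mathsf T_\ell(v)|=|\sin(\ell\arcsin v)|\le\min(1,\ell|v|)$. Also, $|\mathsf T_\ell(v)|\ge2\ell|v|/\pi$ if $|v|\le1/\ell$. As $K(0)=c_Kh^{-4}$, this gives the pointwise bound in (b), and $K\ge cK(0)$ on $[-h,h]$. The bounds on $K(0)$ follow from $\int_{\mathcal I}K=1$.

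On the line $\mathrm{Im}\,z=\pi/2$, we have $|z|\ge1$ and $|\sin z|\le3$. The three-term recurrence gives $|\mathsf T_\ell(v)|\le(2|v|+1)^\ell$, and $c_K\le C$. Hence $|V(u)|\le C(7/b)^{4\ell}e^{-u^2}$, which proves (c). \hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop3}}

Let $\xi$ have density $K$ on $\mathcal I$. By Lemma~\ref{lem2}(b), $\E(|\xi|^je^{2|\xi|})\le Ch^j$ for $j=1,2$. If $b<1$, then $x(t)\le\sqrt{\kappa/\omega_0}\le b/2$ for $t\le\kappa$. So below, $K$ is only evaluated on $\mathcal I$.

Let $\lambda_j$ be the eigenvalues of $\Sg$, and $x_j=x(\lambda_j)$. By \eqref{eq:cosh},
\[
L(\omega_0\cosh^2u)=\sum_j\int_0^{x_j}\{\tanh(u+v)-\tanh(u-v)\}\,dv.
\]
For $t\le d\wedge\kappa$ and $x=x(t)$, Lemma~\ref{lem2}(a) then gives
\[
\widetilde\nu(t)=\sum_j\int_0^{x_j}\{K(x-v)-K(x+v)\}\,dv=\sum_j\big\{\PP(x-x_j<\xi<x)-\PP(x<\xi<x+x_j)\big\}.
\]
The $j$-th term differs from $\mathbf1\{x<x_j\}$ by at most $\E|\mathbf1\{x<x_j+\xi\}-\mathbf1\{x<x_j\}|+2\PP(\xi>x)$. The function $\psi_r(x)=(\sqrt{\omega_0}\sinh x)^r=t^{r/2}$ is convex on $[0,\infty)$ and vanishes at zero. Integration with respect to $d\psi_r$ therefore yields
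\[
\|\widetilde\nu-\nu\|_{(r)}\le3\sum_j\E\{\psi_r(x_j+|\xi|)-\psi_r(x_j)\}.
\]
We have $\psi_1(x_j+|\xi|)\le\sqrt{\lambda_j}+\sqrt{\lambda_j+\omega_0}\,|\xi|e^{|\xi|}$. So the $j$-th term is at most $Ch\sqrt{\lambda_j+\omega_0}$ for $r=1$, and at most $Ch\sqrt{\lambda_j(\lambda_j+\omega_0)}+Ch^2(\lambda_j+\omega_0)$ for $r=2$. Since $\sum_j\sqrt{\lambda_j}\le\sum_j\lambda_j=d$, the first two bounds follow.

Take $\mu$ from Proposition~\ref{prop2} for the pair $\bR_0,\bR$. By \eqref{eq:cosh},
\[
\tanh(u)P(\omega_0\cosh^2u)=T_2\tanh u+\frac12\int\big[\tanh\{u+x(t)\}+\tanh\{u-x(t)\}\big]\mu(dt).
\]
Lemma~\ref{lem2}(a) gives $\widetilde T_2-T_2=\int K\{x(t)\}/K(0)\,\mu(dt)$. With $\delta=h^2\omega_0$, Lemma~\ref{lem2}(b) bounds the integrand by $Ch^2/(h^2+\sinh^2x)=C\delta/(\delta+t)$. The inequality in Proposition~\ref{prop2} at $\omega=\delta$ bounds the integral by $Cq\sqrt\delta$. \hfill\qedsymbol

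\subsection{Proof of Theorem \ref{thm1}}

Here, constants may depend on $\eta$. Note that $\ln(7/b)\le C\ln(e+y/\kappa)$. So $\rho_r\ge c$ if $\ell$ does not exist. The same holds if $y>n^{\eta/100}$, as one sees by separating the cases $\kappa\ge\sqrt y$ and $\kappa<\sqrt y$. The error never exceeds one, so we may exclude these cases and assume $\rho_r<1$. Then
\begin{equation}\label{eq:tuning}
\Omega\le Cn^{\eta/100},\qquad y\le n^{\eta/100},\qquad h\sqrt y\le C\rho_2,\qquad 1/\ln n\le\rho_2\le\rho_r.
\end{equation}
By considering separately whether $|\widehat N_r-N_r|$ exceeds $N_r/2$, we find
\begin{equation}\label{eq:ratio}
|\widehat\D_r-\D_r(\bR)|\le\frac{2}{\eta S_r}\big(|\widehat S_r-S_r|+|\widehat T_r-T_r|+|\widehat N_r-N_r|\big).
\end{equation}
The distance in $\|\cdot\|_{(r)}$ between the counting functions of $(\widehat\lambda_j)$ and $(\lambda_j)$ equals $\sum_j|\widehat\lambda_j^{r/2}-\lambda_j^{r/2}|$. By construction, it is at most $2\|\widehat\nu-\nu\|_{(r)}$. By \eqref{eq:N}, the errors of $\widehat S_r$, $\widehat N_r$ and, for $r=1$, of $\widehat T_1$ are each at most twice the sum of $\|\widehat\nu-\nu\|_{(r)}$ over the $k+1$ matrices $\Sg$. The dimensions of these matrices sum to $2q$.

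Let $\omega_0\ge1/n$ be deterministic, with $\df_{\Sg}(\omega_0)\le n/4$. Proposition~\ref{prop1}(a) and $\cosh x\le e^{|x-u|}\cosh u$ give
\[
\E|\widehat\nu(t)-\widetilde\nu(t)|\le C\Omega\big\{1+d(\omega_0+t)^{-r/2}\big\}\sqrt{\ln(n)/n}.
\]
Integration over $t\le d$ yields
\begin{equation}\label{eq:noise}
\E\|\widehat\nu-\widetilde\nu\|_{(r)}\le C\Omega\,d\,n^{-1/2}\ln^{3/2}n.
\end{equation}

\noindent\underline{The case $\omega_0=16y$}

Here $\df_{\Sg}(\omega_0)\le n/16$ for every $\Sg$, and Proposition~\ref{prop3} applies. Proposition~\ref{prop1}(b) gives $\E|\widehat T_2-\widetilde T_2|\le C\Omega yq\,n^{-1/8}\ln n$. For $r=2$, we have $S_2=q$, and obtain
\[
\E|\widehat\D_2-\D_2(\bR)|\le C\big(h\sqrt y+h^2y+\Omega y\,n^{-1/8}\ln^{3/2}n\big)\le C\rho_2.
\]
For $r=1$, we use $T_1\le S_1$ and $S_1\ge q^{1/2+\eta}$, and obtain
\[
\E|\widehat\D_1-\D_1(\bR)|\le C\Big(h+\frac{q}{S_1}h\sqrt y+\Omega\sqrt y\,q^{-\eta}\ln^{3/2}n\Big)\le C\frac q{S_1}\rho_2.
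\]
This proves the upper bound in Remark~\ref{r1}, where we take $\omega_0=16y$ for all $\kappa$. In general $S_1\ge q/\sqrt\kappa$, so the bound is at most $C\rho_1$ when $\kappa\le4y$.

\medskip
\noindent\underline{The case $r=1$ and $\kappa>4y$}

Now $b=1$ and $h\le C/\ln n$. Let $\mathcal E$ be the event that the $\omega_0$ of \eqref{eq:omega} satisfies $\df_{\Sg}(\omega_0)\le n/4$ for all $\Sg$. Only matrices of rank above $n/4$ matter, and there are at most $1+4y$ of them. For such a matrix, define $\omega'$ by $\df_{\Sg}(\omega')=n/4$, and put $\bM=\{\Sg(\Sg+\omega'\bI)^{-1}\}^{1/2}$. Write the latent data as $\bG\Sg^{1/2}$, with $\bG$ standard normal. Then
\[
\tr\bS^{1/2}=\frac{\|\bG\Sg^{1/2}\|_*}{\sqrt n}\ge\sqrt{\frac{\omega'}n}\,\|\bG\bM\|_*\ge\sqrt{\frac{\omega'}n}\,\frac{\|\bG\bM\|_\F^2}{\|\bG\bM\|}.
\]
The variable $\|\bG\bM\|_\F^2$ has mean $n^2/4$ and variance at most $n^2/2$. The variable $\|\bG\bM\|$ is $1$-Lipschitz in $\bG$, and has mean at most $\sqrt n\|\bM\|+\|\bM\|_\F\le3\sqrt n/2$ (Proposition 10.1 in \cite{Halko}). With probability at least $1-C/n$, the first is at least $n^2/8$ and the second at most $3\sqrt n$. Then $\tr\bS^{1/2}\ge n\sqrt{\omega'}/24$.

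For every $\Sg$, we have $|\tr\widehat\bS^{1/2}-\tr\bS^{1/2}|\le\sqrt y\,\|\widehat\bZ-\bZ\|_\F$. By \eqref{eq:scores}, this bound exceeds $q^{1/2+\eta}$ with probability at most $Cyq^{-2\eta}\ln n$. Also $\tr\widehat\bS^{1/2}\le\sum_i\tr\widehat\bS_{ii}^{1/2}$, by the triangle inequality for the nuclear norm. Outside the exceptional events, \eqref{eq:omega} therefore implies $\omega_0\ge\omega'$. By \eqref{eq:tuning}, $\PP(\mathcal E^c)\le C/\ln n$.

By concavity, $\E\tr\bS_{ii}^{1/2}\le\tr\bR_{ii}^{1/2}$. With \eqref{eq:scores}, this gives $\E\sum_i\tr\widehat\bS_{ii}^{1/2}\le S_1+Cq\sqrt{\ln(n)/n}\le CS_1$. Hence $\E\sqrt{\omega_0}\le CS_1/n$. By Proposition~\ref{prop3}, the terms $\|\widetilde\nu-\nu\|_{(1)}$ have total mean at most $ChyS_1$.

Finally, $1/n\le\omega_0\le Cy^2$, so $\omega_0$ takes at most $C\ln n$ values. On $\mathcal E$, we bound $\|\widehat\nu-\widetilde\nu\|_{(1)}$ by its sum over those values to which \eqref{eq:noise} applies. By \eqref{eq:ratio},
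\[
\E|\widehat\D_1-\D_1(\bR)|\le\PP(\mathcal E^c)+C\big(hy+\Omega\sqrt y\,q^{-\eta}\ln^{5/2}n\big)\le Cy/\ln n\le C\rho_1.
\]
This finishes the proof. \hfill\qedsymbol

\section{Proofs of the results of Section \ref{sec:4} and of Theorem \ref{thm2}}\label{AppC}

\subsection{Proof of Proposition \ref{prop4}}

Write the sample as $\bG\diag(1,\dots,1,t_1,\dots,t_{p-m})^{1/2}\bO^\T$, and change the law of the $t_j$ one at a time. By invariance of the Haar measure, we may first apply an independent Haar rotation to the $m$ columns of variance one together with the column of $t_j$. These $m+1$ columns are independent of the other columns and of $\bO$. It thus suffices to bound by $(n/m)^{\ell/4}$ the distance between the two mixtures of $\mathcal N_{m+1}(\mathbf0,\bI-\vartheta\bu\bu^\T)^{\otimes n}$, where $\bu$ is uniform on the unit sphere and $\vartheta=1-t$ with $t\sim\mu_\pm$.

We may assume that $\vartheta$ stays away from one. Indeed, multiplying $\vartheta$ by $1-\epsilon$ keeps the moments matched, and total variation is lower semicontinuous under weak convergence. Let $g_\vartheta$ be the density of the mixture over $\bu$ with respect to the standard normal law. Gaussian integration gives
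\[
\E(g_\vartheta g_{\vartheta'})=\E\big(1-\vartheta\vartheta'\langle\bu,\bu'\rangle^2\big)^{-n/2}=\sum_{j\ge0}\frac{(1/2)_j}{j!}\,a_j(\vartheta\vartheta')^j,\qquad a_j=\prod_{i=0}^{j-1}\frac{n+2i}{m+1+2i},
\]
where $(1/2)_j\le j!$ is the rising factorial. The moments of $\vartheta$ lie in $[0,1]$ and agree up to order $\ell$. So the squared $L^2$ distance between the two mixture densities is at most $\sum_{j>\ell}a_j$. The identity $(m-1-n)a_j=(m-1+2j)a_j-(m+1+2j)a_{j+1}$ telescopes, and yields
\[
\sum_{j\ge\ell}a_j\le\frac{m-1+2\ell}{m-1-n}\,a_\ell\le2(3n/m)^\ell\le2(n/m)^{\ell/2}.
\]
The total variation distance is at most half the square root of this. \hfill\qedsymbol

\subsection{Proof of Lemma \ref{lem3}}

Let $t_0=\theta^2/\ell^2$, and let $g$ be a polynomial of degree at most $\ell$ with $|g(t)|\le(1+\ell^2t)^2$ on $[0,1]$. The relation $\phi(\sin^2v)=\{\sin(\ell v)/(\ell\sin v)\}^4$ defines a polynomial $\phi$ of degree less than $2\ell$. It satisfies $\phi(0)=1$ and $0\le\phi(t)\le\min\{1,(\ell^2t)^{-2}\}$, so $|g\phi|\le4$ on $[0,1]$. Markov's inequality for polynomials gives $|(g\phi)'|\le72\ell^2$ and $|\phi'|\le8\ell^2$ there. Hence
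\[
|g(t_0)-g(0)|\le|(g\phi)(t_0)-(g\phi)(0)|+|g(t_0)|\,|1-\phi(t_0)|\le104\,\theta^2.
\]
By the Hahn-Banach and Riesz representation theorems, there is a signed measure $\chi$ on $[0,1]$ with $\int(1+\ell^2t)^2d|\chi|\le104\,\theta^2$, such that $\int g\,d\chi=g(t_0)-g(0)$ for all polynomials of degree at most $\ell$. Its positive and negative parts $\chi^\pm$ have the same mass, which is at most one. Let $\mu_+$ and $\mu_-$ be the normalizations of $\delta_{t_0}+\chi^-$ and $\delta_0+\chi^+$. Their moments agree up to order $\ell$, and $\mu_+(\{t_0\})\ge1/2$. The bounds for $\mu_-$ follow from the bound on $\chi$. Those for $\mu_+$ follow from equality of the first two moments. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm2}}

Constants now depend only on $\beta$. We may assume $q\le n^2$. Otherwise, we increase $n$ to $\lceil\sqrt q\rceil$, which can only decrease the minimax risk and leaves $\rho_r\ge c$. By taking $C_0$ large, we may then assume that $n$, $y$ and $\kappa$ are all large.

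\medskip
\noindent\underline{Construction of the priors}

Let $g=\lceil1/\beta\rceil$ and $p=\lfloor q/g\rfloor$. Since $p\le\min(q/2,q-\max_id_i)$, there are $p$ disjoint pairs of coordinates, each of which meets two blocks. Extend them to $p$ disjoint groups of $g$ coordinates. Let $\mathcal V$ be the span of the normalized indicator vectors of the groups, identified with $\mathbb R^p$. Let $\boldsymbol\Pi$ be the projection onto $\mathcal V^\perp$. A group has at most $g-1$ coordinates in any block, so the block diagonal part of $\boldsymbol\Pi$ is at least $\bI/g$.

Let $\theta\le1/10$ be a small constant, to be fixed below. Until then, constants do not depend on $\theta$. Put
\[
\tau=\min\Big\{\frac{\kappa\wedge y}{36g^2},\ \ln^2n\Big\}\ge1,\qquad m=\Big\lceil\frac p{2\tau}\Big\rceil.
\]
Let $a=1/\tau$ if $r=1$, and $a=1$ if $r=2$. For Remark~\ref{r1}, take $a=1$ also when $r=1$. Finally, put
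\[
\ell=\Big\lceil\max\Big\{\frac{8\ln q}{\ln(m/n)},\ \frac{\sqrt{\tau/a}}\theta\Big\}\Big\rceil,\qquad \gamma=\frac{\sqrt{\tau/a}}\ell\le\theta.
\]
We have $m/n\ge y/(4g\tau)\ge\max(9,\sqrt{y/\tau})$, so $\ln(m/n)\ge c\ln(e+y/\kappa)$. It follows that $\gamma\ge c\theta\rho_1$ if $a=1/\tau$, and $\gamma\ge c\theta\rho_2$ if $a=1$. For large $n$, also $\ell\le n$ and $p-m\ge p/3$.

Take $\mu_\pm$ from Lemma~\ref{lem3}, and draw the $t_j$ and $\bO$ as in Proposition~\ref{prop4}. Let $\bu_1,\dots,\bu_p\in\mathcal V$ be the columns of $\bO$, and define
\[
\Sg_*=a\boldsymbol\Pi+\tau\sum_{j\le m}\bu_j\bu_j^\T,\qquad \bA=\tau\sum_{j\le p-m}t_j\,\bu_{m+j}\bu_{m+j}^\T,\qquad \Sg=\Sg_*+\bA.
\]
The observations are drawn from $\mathcal N_q(\mathbf0,\Sg)$. Their components in $\mathcal V^\perp$ are independent of the rest, with the same law under both priors. By Proposition~\ref{prop4}, the two laws of the sample are within total variation distance $1/q$.

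Let $\bB$ be the block diagonal part of $\Sg_*$. Then $\bB\ge(a/g)\bI$ and $\tr\bB\le Cq$. Note that $\tau/\ell^2=a\gamma^2$. By Lemma~\ref{lem3}, Markov's inequality and the law of large numbers, the following bounds hold with probability at least $0.95$. Under either prior,
\begin{equation}\label{eq:both}
\tr\bA\le Cqa\,\theta^2\gamma^2,\qquad \|\bA\|_\F\le C\sqrt q\,a\,\theta\gamma^2,
\end{equation}
and moreover
\begin{equation}\label{eq:pm}
\tr\bA^{1/2}\ge cq\sqrt a\,\theta\gamma\ \ \text{under }\mu_+,\qquad \sum_j\sqrt{\tau t_j}\,\big(1+\|\bB^{1/2}\bu_{m+j}\|\big)\le Cq\sqrt a\,\theta^2\gamma\ \ \text{under }\mu_-.
\end{equation}
For the last bound, we used that the $t_j$ are independent of $\bO$, and that $\sum_j\|\bB^{1/2}\bu_j\|\le\sqrt{q\tr\bB}$. From here on we work on this event.

\medskip
\noindent\underline{Separation of the coefficients}

Write $\Delta$ for the increment of a functional from $\Sg_*$ to $\Sg$. The eigenvalues of the diagonal blocks are at least $a/g$, and they increase by $\tr\bA$ in total. So \eqref{eq:N} and \eqref{eq:both} give
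\[
0\le\Delta N_r\le\Delta S_r\le C\tr(\bA)/\sqrt a\le Cq\sqrt a\,\theta^2\gamma^2.
\]
For both matrices,
\begin{equation}\label{eq:size}
cq\sqrt a\le N_r\le S_r\le Cq\sqrt a.
\end{equation}
The lower bound follows from \eqref{eq:N}, which gives $N_r\ge(a/g)^{r/2}(q-\max_id_i)/2$. For $a=1$, the upper bound follows from $\tr\Sg\le Cq$. For $a=1/\tau$, it follows from the bound on $\Delta S_1$ and from $S_1(\Sg_*)\le k\tr\Sg_*^{1/2}\le k(q\sqrt a+m\sqrt\tau)$. This is the only use of $k\le1/\beta$. Since $0\le\D_r(\Sg_*)\le1$, formula \eqref{eq:D} yields
\begin{equation}\label{eq:drop}
\frac{\Delta T_r-\Delta S_r}{N_r(\Sg)}\le\D_r(\Sg_*)-\D_r(\Sg)\le\frac{\Delta T_r}{N_r(\Sg)}.
\end{equation}

The ranges of $\Sg_*$ and $\bA$ are orthogonal, so $\Delta T_1=\tr\bA^{1/2}$. For $r=2$, where $a=1$, we claim that
\begin{equation}\label{eq:T2}
g^{-1/2}\tr\bA^{1/2}\le\Delta T_2\le\sum_j\sqrt{\tau t_j}\,\|\bB^{1/2}\bu_{m+j}\|+C\sqrt q\,\|\bA\|_\F.
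\end{equation}
Let $\Sg_0\ge\bB$ be the block diagonal part of $\Sg$. The square root is Lipschitz on $[1/g,\infty)$, hence also in Frobenius norm on symmetric matrices with spectrum there. Together with the monotonicity of $F$, this gives
\[
0\le F(\Sg_0,\Sg)-F(\bB,\Sg)\le\|\Sg_0^{1/2}-\bB^{1/2}\|_\F\sqrt{\tr\Sg}\le C\sqrt q\,\|\bA\|_\F.
\]
Further, $F(\bB,\Sg)=\|(\bB^{1/2}\Sg_*^{1/2},\bB^{1/2}\bA^{1/2})\|_*$, and the triangle inequality gives the upper bound in \eqref{eq:T2}. Let $\boldsymbol\Pi'$ project onto the orthogonal complement of the range of $\bB^{1/2}\Sg_*^{1/2}$. The nuclear norm of a block matrix is at least the sum of those of its diagonal blocks, so
\[
F(\bB,\Sg)\ge F(\bB,\Sg_*)+\|\boldsymbol\Pi'\bB^{1/2}\bA^{1/2}\|_*.
\]
For $\bu$ in the range of $\bA$, we have $\|\boldsymbol\Pi'\bB^{1/2}\bu\|=\min_{\bv}\|\bB^{1/2}(\bu-\bv)\|\ge g^{-1/2}\|\bu\|$, where $\bv$ runs over the range of $\Sg_*$. This proves the lower bound in \eqref{eq:T2}.

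We combine \eqref{eq:both}--\eqref{eq:T2} with $\gamma\le\theta$. The difference $\D_r(\Sg_*)-\D_r(\Sg)$ is at least $c\theta\gamma-C\theta^2\gamma$ under $\mu_+$, and at most $C\theta^2\gamma$ under $\mu_-$. Now fix $\theta$ small enough. Then, for some $c_1>0$,
\begin{equation}\label{eq:gap}
\D_r(\Sg)\le\D_r(\Sg_*)-5c_1\gamma\ \ \text{under }\mu_+,\qquad \D_r(\Sg)\ge\D_r(\Sg_*)-c_1\gamma\ \ \text{under }\mu_-.
\end{equation}

\medskip
\noindent\underline{Passing to correlation matrices}

A function on $SO(p)$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cpt^2}$ (Theorem 5.17 in \cite{Meckes}). We use this twice, at a total cost of probability $0.05$.

First, $\Sg_*^{1/2}$ is a $2\sqrt\tau$-Lipschitz function of $\bO$. By \ref{AppA}, the values of $S_r$, $T_r$ and $N_r$ at $\Sg_*$ are $C\sqrt{q\tau}$-Lipschitz in $\bO$, so they lie within $C\sqrt{\tau\ln q}$ of their means. By \eqref{eq:size} and $\tau\le\ln^2n$, there is a deterministic number $D_*$, common to both priors, with $|\D_r(\Sg_*)-D_*|\le q^{-1/3}$.

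Second, let $\Lm=\tau\diag(1,\dots,1,t_1,\dots,t_{p-m})$. The coordinates in group $i$ have variance $a(1-1/g)+(\bO\Lm\bO^\T)_{ii}/g$. Given the $t_j$, this is $2\tau$-Lipschitz in $\bO$, with mean
\[
\bar v=a(1-1/g)+\tr(\Lm)/(gp)\in[1/(2g),C].
\]
So all these variances lie within $C\tau\sqrt{\ln(q)/q}$ of $\bar v$. The fewer than $g$ remaining coordinates have variance $a$ and are independent of all others. Let $\bR$ be the correlation matrix of $\Sg$. Then $\lambda_{\max}(\bR)\le4g\tau\le\kappa$, and
\[
d_W^2(\bR,\Sg/\bar v)\le\sum_{j=1}^q\big\{1-(\Sigma_{jj}/\bar v)^{1/2}\big\}^2\le C\tau^2\ln q,
\]
where $\Sigma_{jj}$ are the diagonal entries of $\Sg$. By \ref{AppA} and \eqref{eq:size}, we get $|\D_r(\bR)-\D_r(\Sg)|\le q^{-1/3}$, and \eqref{eq:size} holds for $\bR$ with other constants. As $\sqrt a\ge1/\ln n$, it follows that $\bR\in\mathcal R_r(\kappa,\eta)$ for all $\eta\le\eta_0$. If $a=1$, then also $S_1\ge\eta q$.

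\medskip
\noindent\underline{Conclusion}

Since $\gamma\ge c/\ln n$, we have $2q^{-1/3}\le c_1\gamma$. By \eqref{eq:gap}, each prior gives probability at least $0.9$ to matrices $\bR$ in the class such that $\D_r(\bR)\le D_*-4c_1\gamma$ under $\mu_+$, and $\D_r(\bR)\ge D_*-2c_1\gamma$ under $\mu_-$. Consider the test that decides for $\mu_+$ when $\widetilde\D<D_*-3c_1\gamma$. Its two error probabilities sum to at least $1-1/q\ge0.9$. Under one of the priors, it therefore happens with probability at least $0.35$ that $\bR$ lies in the class and $|\widetilde\D-\D_r(\bR)|\ge c_1\gamma$. The maximal risk is at least $0.35\,c_1\gamma$. This proves Theorem~\ref{thm2} and the lower bound in Remark~\ref{r1}. \hfill\qedsymbol

\end{document}
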